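# Optimal Support Recovery with Two Extra Iterations of Block Orthogonal Matching Pursuit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compressed sensing reconstructs a sparse signal from a small number of linear measurements. When the nonzero entries form at most $K$ blocks, block orthogonal matching pursuit (BOMP) is a standard way to locate them. Under the block restricted isometry condition $\delta_{K+1}<1/\sqrt{K+1}$ and noise of norm at most $\varepsilon$, the known guarantees require the nonzero blocks to exceed a bound that diverges as $\delta_{K+1}\to1/\sqrt{K+1}$. This paper removes the divergence for every $K\ge100$. With at most ten extra iterations and a deletion step, block norms above $2\varepsilon/\sqrt{1-\delta_{K+1}}$ are enough. More precisely, the method attains, for each individual matrix, the best threshold that any decoder can attain. For all sufficiently large $K$, two extra iterations suffice and one does not.

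## I. Introduction

Compressed sensing [1], [2] concerns the recovery of a sparse vector $x\in\mathbb R^n$ from
$$y=Ax+e,\qquad \|e\|_2\le\varepsilon, \tag{1}$$
where $A\in\mathbb R^{m\times n}$ is known and $e$ is noise. The main task is to find the support of $x$, since least squares then estimates the coefficients.

In applications such as multiband sampling and joint sparse recovery, the nonzero entries come in groups. Following [3], let $n=Md$, and split $x$ and $A$ into blocks $x[i]\in\mathbb R^d$ and $A[i]\in\mathbb R^{m\times d}$, $1\le i\le M$. Put
$$T=\{i:x[i]\ne0\},\qquad \mu=\min_{i\in T}\|x[i]\|_2 .$$

**Definition 1** ([3]). The vector $x$ is *block $K$-sparse* if $|T|\le K$.

**Definition 2** ([4]). The *block restricted isometry constant* $\delta_k$ of $A$ is the least $\delta\ge0$ such that $\big|\|Ah\|_2^2-\|h\|_2^2\big|\le\delta\|h\|_2^2$ for all block $k$-sparse $h$.

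For an index set $S$, we write $A[S]$ and $x[S]$ for the blocks indexed by $S$. The orthogonal projector onto the range of $A[S]$ is $P_S$, and $P_S^\perp=I-P_S$. A prime denotes the transpose and a dagger the pseudoinverse.

Step 1 of Algorithm 1 is the BOMP algorithm of [3], run for $K+q$ iterations. Steps 2 and 3 only discard indices. We assume $M>K+q$, and ties may be broken arbitrarily.

> **Algorithm 1: BOMP with $q$ extra iterations and deletion**
>
> **Input:** $A,y,K,q,\varepsilon$. Set $\Lambda^0=\emptyset$ and $r^0=y$.
>
> 1. For $k=1,\dots,K+q$:
>    - choose $\lambda_k\notin\Lambda^{k-1}$ maximizing $\|A'[\lambda_k]r^{k-1}\|_2$, and set $\Lambda^k=\Lambda^{k-1}\cup\{\lambda_k\}$;
>    - let $x^k$ be the least squares solution supported on $\Lambda^k$, and set $r^k=y-Ax^k$.
> 2. Let $S\subseteq\Lambda^{K+q}$ index the $K$ blocks of $x^{K+q}$ of largest norm.
> 3. **Output** $\{i\in S:\|P^\perp_{S\setminus\{i\}}y\|_2>\varepsilon\}$.

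Write $\delta=\delta_{K+1}$ and suppose $\delta<1/\sqrt{K+1}$. Extending the scalar result of [6], the authors of [5] showed that BOMP, stopped when $\|r^k\|_2\le\varepsilon$, recovers $T$ if $\mu>2\varepsilon/(1-\sqrt{K+1}\,\delta)$. Li and Wen [7, Theorem 1], building on [8], weakened this to
$$\mu>\frac{\varepsilon}{\sqrt{1-\delta}}+\frac{\varepsilon\sqrt{1+\delta}}{1-\sqrt{K+1}\,\delta}, \tag{2}$$
which is the best published condition of this kind for BOMP that we know. Their construction in [7, Theorem 2] shows that $K$ iterations can fail whenever
$$\mu<\frac{\varepsilon}{\sqrt{1-\delta^2}\,\big(\sqrt{1-\delta^2}-\sqrt K\,\delta\big)} . \tag{3}$$
Both bounds diverge as $\delta\to1/\sqrt{K+1}$, so no analysis of $K$ iterations can give a bounded threshold.

Longer runs have been studied for $d=1$ in [9]–[11]. Those results allow much larger isometry constants, but use a number of extra iterations at least proportional to $K$. Pruning and backward deletion are also established ideas [12], [13]. In particular, [14, Theorem 3.1] shows that backward elimination succeeds if $\mu>2\varepsilon/\sigma_{\min}(A)$, but it requires $A$ to have full column rank.

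We show that a bounded number of extra iterations lowers the threshold from (2) to the exact limit for all decoders. Section II states the results and proves their optimality. Section III proves the sufficient conditions, Section IV concludes, and Sections V and VI contain the auxiliary proofs.

## II. Main Results

Let $\|h\|_{2,\infty}=\max_i\|h[i]\|_2$, and define
$$\sigma=\min\Big\{\frac{\|Ah\|_2}{\|h\|_{2,\infty}}:\ h\ne0\text{ is block $K$-sparse}\Big\}.$$
Using $\|h\|_{2,\infty}\le\|h\|_2$, and testing vectors with one nonzero block, we get
$$\sqrt{1-\delta_K}\le\sigma\le\sqrt{1+\delta_1}. \tag{4}$$
We also need the Landau constants
$$L_q=\sum_{i=0}^q\alpha_i^2,\qquad \alpha_i=4^{-i}\binom{2i}{i}.$$
They grow logarithmically, as $\alpha_i^2\le1/(\pi i)$ for $i\ge1$.

**Theorem 1.** *Let $x$ in (1) be block $K$-sparse, and assume one of the following.*

*(A) $\delta_{K+1}\le1/\sqrt{K+1}$ and $K\ge K_0$, where $(K_0,q)$ is one of*
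$$(10^2,10),\qquad(10^3,4),\qquad(10^5,3),\qquad(10^7,2).$$

*(B) $K\ge1$ and $q\ge0$ are arbitrary, and*
$$\delta_{K+q+1}\le\min\Big\{0.12,\ \frac{\sqrt{q+1}-0.81}{1.07\,L_q\sqrt{K+q+1}}\Big\}.$$

*Then $T\subseteq\Lambda^{|T|+q}$ and Algorithm 1 outputs $T$, provided that*
$$\mu>\frac{2\varepsilon}{\sigma}. \tag{5}$$
*In particular, it suffices that*
$$\mu>\frac{2\varepsilon}{\sqrt{1-\delta_{K+1}}}. \tag{6}$$

**Remark 1.** For $\delta,\varepsilon>0$, the second term of (2) is larger than the first, so (6) is strictly weaker than (2). The ratio of the two bounds tends to infinity as $\delta\to1/\sqrt{K+1}$.

For example, take $K=100$ and $\delta=0.09$. The bound in (2) is about $11.98\varepsilon$, and by (3), $K$ iterations can fail at $\mu=10.4\varepsilon$. Theorem 1 needs only $\mu\ge2.1\varepsilon$.

Case (B) also applies beyond the range $\delta<1/\sqrt{K+1}$. With $q=K$, it allows $\delta_{2K+1}$ of order $1/\ln K$.

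**Remark 2.** The stopping rule of [5], [7] can be kept, and then $K$ need not be known. Assume (A) or (B), and let $\mu>2\varepsilon/\sqrt{1-\delta_{K+q}}$. As long as $T\not\subseteq\Lambda^k$, Theorem 1 gives $|T\cup\Lambda^k|\le K+q$, and hence
$$\|r^k\|_2\ge\sqrt{1-\delta_{K+q}}\,\mu-\varepsilon>\varepsilon .$$
Once $T\subseteq\Lambda^k$, we have $\|r^k\|_2\le\varepsilon$. So BOMP stops exactly when it has selected all of $T$, after at most $|T|+q$ iterations. The same two estimates show that Step 3, with $S=\Lambda^k$, outputs $T$.

If the number of nonzero blocks is known exactly, the constant $2$ can be lowered.

**Theorem 2.** *Let $|T|=K\ge1000$ and $\delta_{K+1}\le1/\sqrt{K+1}$, and suppose that*
$$\mu>\frac{\sqrt2\,\varepsilon}{\sqrt{1-\delta_{K+1}}}. \tag{7}$$
*Run BOMP for $K+30$ iterations and keep the $K+1$ largest blocks. Solve the least squares problem on these blocks and discard the smallest one. The remaining indices form $T$.*

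Theorems 1 and 2 are proved in Section III. We next show that (5), (7) and the value $q=2$ are optimal. A *decoder* is any map from observations to index sets. It may depend on $A$, $K$, $\varepsilon$ and the assumed lower bound on $\mu$.

**Theorem 3.** *Let $\varepsilon>0$, $d\ge1$ and $K\ge2$.*

*(a) For every matrix $A$ with $\delta_K<1$, no decoder recovers $T$ from (1) for all block $K$-sparse $x$ with $\mu\ge2\varepsilon/\sigma$.*

*(b) For every $0\le\delta<1$, there is a matrix with $\delta_{K+1}=\delta$ for which no decoder recovers $T$ from (1) for all $x$ with $|T|=K$ and $\mu\ge\sqrt2\,\varepsilon/\sqrt{1-\delta}$.*

*(c) For every $K\ge1000$, there is an instance of (1) with $|T|=K$ and $\delta_{K+1}<1/\sqrt{K+1}$ that satisfies (6) but has $T\not\subseteq\Lambda^{K+1}$.*

*Proof.* If $\|A(x-\tilde x)\|_2\le2\varepsilon$, then $y=A(x+\tilde x)/2$ is a possible observation for both $x$ and $\tilde x$. For (a) and (b), it therefore suffices to find such a pair with different supports.

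(a) Choose $h$ attaining $\sigma$, scaled so that $\|Ah\|_2=2\varepsilon$. Then $\|h[i]\|_2=2\varepsilon/\sigma$ for some $i$. Let $S$ be a set of $K$ indices containing the support of $h$. Take $\tilde x$ with support $S\setminus\{i\}$ and all nonzero blocks of norm $4\varepsilon/\sigma$, and put $x=\tilde x+h$. Then $x$ has support $S$, and every nonzero block of either signal has norm at least $2\varepsilon/\sigma$.

(b) Take $A=\sqrt{1-\delta}\,I$. Let $x$ have $K$ nonzero blocks, each of norm $\sqrt2\,\varepsilon/\sqrt{1-\delta}$. Obtain $\tilde x$ by moving one of them to a position outside $T$. Then $\|A(x-\tilde x)\|_2=2\varepsilon$.

(c) First let $d=1$ and $T=\{3,\dots,K+2\}$. Put $\beta=0.68/K$ and $A=I+N$, where $N_{ji}=\beta$ for $j\in\{1,2\}$, $i\in T$, and all other entries of $N$ vanish. Since $\{1,2\}$ and $T$ are disjoint, the operator norms satisfy $\|N+N'\|=\|N\|=\beta\sqrt{2K}$. Thus
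$$\delta_{K+1}\le\beta\sqrt{2K}+2K\beta^2\le\frac{0.991}{\sqrt K}<\frac1{\sqrt{K+1}} .$$
Let $x_i=2.1\varepsilon$ on $T$, so that (6) holds. Let $e_1=e_2=\varepsilon/\sqrt2$, with all other entries of $e$ zero. Then $y_i=2.1\varepsilon$ on $T$, and
$$y_1=y_2=v:=(1.428+1/\sqrt2)\,\varepsilon>2.13\varepsilon .$$
Columns 1 and 2 have correlation $v$ with $y$. The columns in $T$ have correlation $2.1\varepsilon+2\beta v<2.11\varepsilon$, and all others have correlation zero.

So BOMP first selects column 1 or 2, and the projection only sets that coordinate of $y$ to zero. The other of these two columns still has correlation $v$ and is selected next. Hence $\Lambda^{K+1}$ contains at most $K-1$ elements of $T$.

For general $d$, use $A\otimes I_d$, $x\otimes u$ and $e\otimes u$, with $u\in\mathbb R^d$ a unit vector. ∎

**Remark 3.** For $K<100$, case (B) applies with $q=10$ whenever $\delta_{K+11}\le0.12$, but we do not cover the whole range $\delta_{K+1}<1/\sqrt{K+1}$. Some restriction on $K$ is unavoidable in (A).

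To see this, take $K=3$, $d=1$, $0<\delta<1/2$, and a matrix with $A'A=(1+\delta)I_6-\frac\delta2\mathbf 1\mathbf 1'$. Then $\delta_4=\delta$. The signals $\mu(1,1,1,0,0,0)'$ and $-\mu(0,0,0,1,1,1)'$ have images at distance $\mu\sqrt{6(1-2\delta)}$. So for $K=3$, the threshold of every decoder diverges as $\delta\to1/2$.

## III. Proof of Theorems 1 and 2

Set $q=30$ for Theorem 2, and write $p=q+1$ in all cases. In case (B), put $\theta=\delta_{K+p}$. In case (A) and in Theorem 2, put
$$\theta=\frac{1+2q/K}{\sqrt{K+1}} .$$

**Lemma 1.** *$\delta_{K+q+1}\le(1+2q/K)\,\delta_{K+1}$.*

By this lemma, proved in Section VI, we always have $\delta_{K+p}\le\theta\le0.12$. Define
$$a=\sqrt{1-\theta},\qquad b=\sqrt{1+\theta},\qquad \kappa=b/a,\qquad \Gamma=(\kappa-1)\sqrt{K+p}.$$
By (4), condition (5) implies
$$\mu>2\varepsilon/b. \tag{8}$$

### A. Main Analysis

Call the selection of $\lambda_k$ *wrong* if $\lambda_k\notin T$ and $T\not\subseteq\Lambda^{k-1}$. The proof has two steps. The first, carried out in Section III-B, is the inequality
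$$\#\{\text{wrong selections}\}\le q. \tag{9}$$
The second, which we give now, shows that the surplus indices are removed correctly.

If $T\not\subseteq\Lambda^{|T|+q}$, then at least $q+1$ of the first $|T|+q$ selections are wrong. So (9) gives $T\subseteq\Lambda^{|T|+q}$. Consequently $x^{K+q}=x+z$, where $Az=P_{\Lambda^{K+q}}e$ and $\|z\|_2\le\varepsilon/a$.

*Theorem 1.* For $i\in T$ and $j\notin T$, the bounds $\kappa\le\sqrt2$ and (8) give
$$\|z[i]\|_2+\|z[j]\|_2\le\sqrt2\,\varepsilon/a\le2\varepsilon/b<\mu .$$
Thus $\|x^{K+q}[i]\|_2>\|x^{K+q}[j]\|_2$, and the set $S$ of Step 2 contains $T$.

If $i\in S\setminus T$, then $\|P^\perp_{S\setminus\{i\}}y\|_2=\|P^\perp_{S\setminus\{i\}}e\|_2\le\varepsilon$. If $i\in T$, then $P^\perp_{S\setminus\{i\}}y=Ah+e$ for some $h$ supported in $S$ with $h[i]=x[i]$. This vector has norm at least $\sigma\mu-\varepsilon>\varepsilon$. Hence Step 3 outputs $T$.

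*Theorem 2.* Suppose some $i\in T$ is not among the $K+1$ indices kept. Then two indices $j,l\notin T$ are kept, and both $\|z[j]\|_2$ and $\|z[l]\|_2$ are at least $\mu-\|z[i]\|_2$. Therefore
$$\mu\le\|z[i]\|_2+\tfrac12\|z[j]\|_2+\tfrac12\|z[l]\|_2\le\sqrt{3/2}\;\varepsilon/a\le\sqrt2\,\varepsilon,$$
which contradicts (7).

The least squares solution on the kept blocks is thus $x+\tilde z$, with $\|\tilde z\|_2\le\varepsilon/\sqrt{1-\delta_{K+1}}$. By (7), $\|\tilde z[i]\|_2+\|\tilde z[j]\|_2<\mu$ for all $i\ne j$. So the smallest kept block is the one outside $T$.

### B. Proof of Inequality (9)

The *level* of the selection of $\lambda_k$ is
$$c=\|A'[\lambda_k]r^{k-1}\|_2=\|A'r^{k-1}\|_{2,\infty}.$$
The second equality holds because $A'[\Lambda^{k-1}]r^{k-1}=0$. Lemma 2 below will show that wrong selections have a high level relative to the noise. Proposition 1 shows that there can be only a few such selections. They are proved in Sections VI and V, respectively.

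**Lemma 2.** *Suppose one of the first $p$ wrong selections has level $c$ and is made while $s\ge1$ indices of $T$ are still unselected. Then*
$$c\ge(1-\theta)\mu-\frac{b\varepsilon}{\sqrt s} \tag{10}$$
*and*
$$1\le\theta\sqrt{s+1}+\frac{b\varepsilon}{\mu}\sqrt{1+\frac1s}. \tag{11}$$

**Proposition 1.** *Let $\nu>0$. Suppose BOMP makes at least $p$ wrong selections, and the first $p$ of them have levels greater than $b\varepsilon/\nu$. Then*
$$\sqrt p<\nu+L_{p-1}\Gamma. \tag{12}$$
*If $p=3$, then also*
$$18<\sqrt{110}\,\nu+12.739\,\Gamma. \tag{13}$$

Assume that (9) fails, so that there are at least $p$ wrong selections.

*Theorem 1.* By (8) and (11), each of the first $p$ wrong selections satisfies
$$F(s):=2\theta\sqrt{s+1}+(1+\theta)\sqrt{1+1/s}>2 .$$
The function $F$ is convex in $\ln s$, and $F(1)=\sqrt2(1+3\theta)<2$. Hence $s>s_0$ for any $s_0\ge1$ with $F(s_0)\le2$. For such an $s_0$, (8) and (10) give
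$$c>b\varepsilon\big(2\kappa^{-2}-s_0^{-1/2}\big).$$
So Proposition 1 applies with any
$$\nu\ge\Big(\frac{2(1-\theta)}{1+\theta}-\frac1{\sqrt{s_0}}\Big)^{-1}. \tag{14}$$

Next we bound $\Gamma$. We have $\kappa\le1/(1-\theta)$. Also, $\kappa$ is convex in $\theta$, equals $1$ at $\theta=0$, and is less than $1.1282$ at $\theta=0.12$. Therefore
$$\kappa-1\le\theta\min\{1.07,\ 1/(1-\theta)\}.$$
In case (A), and in Theorem 2, this gives
$$\Gamma\le\min\Big\{1.07,\frac1{1-\theta}\Big\}\Big(1+\frac{2q}K\Big)\sqrt{1+\frac q{K+1}}. \tag{15}$$

For fixed $q$ and $s_0$, the quantities $\theta$ and $F(s_0)$ and the right sides of (14) and (15) all decrease with $K$. Evaluating them at $K_0$ gives the following values, valid for all $K\ge K_0$. In every row $F(s_0)<1.95$.

| $K_0$ | $q$ | $\theta\le$ | $s_0$ | $\nu$ | $\Gamma\le$ | $L_q\le$ |
|---|---|---|---|---|---|---|
| $10^2$ | 10 | 0.12 | $9$ | 0.81 | 1.35 | 1.823 |
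| $10^3$ | 4 | 0.032 | $10^2$ | 0.57 | 1.05 | 1.564 |
| $10^5$ | 3 | 0.0032 | $10^4$ | 0.506 | 1.0033 | 1.4883 |
| $10^7$ | 2 | 0.00032 | $10^6$ | 0.5006 | 1.0004 | not used |

In the first three rows, the right side of (12) is less than $3.28$, $2.22$ and $1.9993$. These numbers are below $\sqrt{11}$, $\sqrt5$ and $2$, respectively. In the last row, the right side of (13) is less than $17.995$. Each row therefore contradicts Proposition 1.

In case (B), we have $\theta\le0.12$, so $s_0=9$ and $\nu=0.81$ are again admissible. Then (12) gives
$$\sqrt{q+1}<0.81+1.07\,L_q\,\theta\sqrt{K+q+1},$$
which contradicts (B).

*Theorem 2.* Here $\theta\le0.034$. By (10), with $s\ge1$ and $\mu>\sqrt2\,\varepsilon$,
$$c>\big(\sqrt2(1-\theta)-b\big)\varepsilon\ge b\varepsilon/2.92 .$$
Moreover, $\Gamma\le1.12$ by (15), and $L_{30}\le L_{10}+(\ln3)/\pi<2.18$. So (12) gives $\sqrt{31}<2.92+2.18\cdot1.12<5.37$, which is false.

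This proves (9), and with it Theorems 1 and 2. ∎

## IV. Conclusion

For $K\ge100$ and $\delta_{K+1}\le1/\sqrt{K+1}$, the exact threshold for recovering the support of all block $K$-sparse signals under bounded noise is $2\varepsilon/\sigma$. BOMP attains it with at most ten extra iterations and a deletion step. For $K\ge10^7$, the least number of extra iterations that always suffices is exactly two. We have not determined the smallest $K$ for which these statements hold.

## V. Proof of Proposition 1

Let $j_1,\dots,j_p$ be the first $p$ wrongly selected indices, in order, and let $c_1,\dots,c_p$ be their levels. Let $S_t$ be the set of indices selected before $j_t$, and put
$$S_{p+1}=U=T\cup\{j_1,\dots,j_p\}.$$
Then $S_1\subset\dots\subset S_{p+1}$ and $|U|\le K+p$. Define
$$r_t=P^\perp_{S_t}y\quad(t\le p+1),\qquad g_t=r_t-r_{t+1},\quad \rho_t=\min_{l\le t}c_l\quad(t\le p).$$
The vectors $g_t=(P_{S_{t+1}}-P_{S_t})y$ are mutually orthogonal. By assumption, $\rho_1\ge\dots\ge\rho_p>b\varepsilon/\nu$.

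**Step 1: the increments of the residual.** We claim that
$$\sum_{l=1}^p\frac{\|g_l\|_2^2}{\rho_l^2}\le\frac{K+p}{a^2}. \tag{16}$$
Split $\{1,\dots,p\}$ into maximal intervals on which $\rho_l$ is constant. Let $\{t,\dots,k-1\}$ be one of them. By maximality, the constant value is $c_t$. Also $g_t+\dots+g_{k-1}=P_{S_k}r_t$.

The blocks of $A'r_t$ vanish on $S_t$ and have norm at most $c_t$ elsewhere. Hence
$$\sum_{l=t}^{k-1}\|g_l\|_2^2=\|P_{S_k}r_t\|_2^2\le\frac{\|A'[S_k]r_t\|_2^2}{a^2}\le\frac{(|S_k|-|S_t|)\,c_t^2}{a^2}.$$
Dividing by $c_t^2$ and summing over the intervals proves (16).

**Step 2: an identity for each level.** Put
$$B=A'[U]-ab\,A[U]^\dagger,\qquad \zeta=A[U]^\dagger e .$$
Every singular value $\tau$ of $A[U]$ lies in $[a,b]$, and on this interval $|\tau-ab/\tau|\le b-a$. Thus
$$\|B\|\le b-a,\qquad \|\zeta\|_2\le\varepsilon/a .$$
Also $Br_{p+1}=0$, because $r_{p+1}$ is orthogonal to the range of $A[U]$.

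Let $u_t\in\mathbb R^{|U|d}$ have block $A'[j_t]r_t/c_t$ at position $j_t$ and zeros elsewhere. The vectors $u_t$ are orthonormal, and $c_t=\langle u_t,A'[U]r_t\rangle$.

We have $r_t=A[U]h_t+e$ for some $h_t$ supported in $T\cup S_t$. This set does not contain $j_t$, so $\langle u_t,A[U]^\dagger r_t\rangle=\langle u_t,\zeta\rangle$. Therefore
$$c_t=ab\,\langle u_t,\zeta\rangle+\sum_{l=t}^p\langle u_t,Bg_l\rangle. \tag{17}$$

**Step 3: combining the identities.** Fix positive weights $w=(w_1,\dots,w_p)$. Fix also vectors $\phi_t,\psi_l\in\mathbb R^p$ such that
$$\|\psi_l\|_2\le1,\qquad \langle\phi_t,\psi_l\rangle=\begin{cases}1,&t\le l,\\0,&t>l.\end{cases} \tag{18}$$
Multiply (17) by $w_t/\rho_t$ and sum over $t$. Since $c_t\ge\rho_t$,
$$\sum_tw_t\le ab\Big\langle\sum_t\frac{w_t}{\rho_t}u_t,\zeta\Big\rangle+\sum_{t\le l}w_t\frac{\rho_l}{\rho_t}\Big\langle u_t,B\frac{g_l}{\rho_l}\Big\rangle. \tag{19}$$
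The first term on the right is at most $b\varepsilon\|w\|_2/\rho_p<\nu\|w\|_2$.

For the second term, let $\chi_t=\rho_t^{-1}\mathbf 1_{[0,\rho_t^2]}\in L^2(\mathbb R)$. These are unit vectors, and $\langle\chi_t,\chi_l\rangle=\rho_l/\rho_t$ for $t\le l$. By (18), the second term equals $\langle X,(B\otimes I\otimes I)Y\rangle$, where
$$X=\sum_tw_t\,u_t\otimes\phi_t\otimes\chi_t,\qquad Y=\sum_l\rho_l^{-1}g_l\otimes\psi_l\otimes\chi_l .$$
Each of these sums has orthogonal terms. So $\|X\|^2=\sum_tw_t^2\|\phi_t\|_2^2$, and (16) gives $\|Y\|\le\sqrt{K+p}/a$. Since $\|B\otimes I\otimes I\|\le b-a$, inequality (19) yields
$$\sum_tw_t<\nu\|w\|_2+\Gamma\Big(\sum_tw_t^2\|\phi_t\|_2^2\Big)^{1/2}. \tag{20}$$

**Step 4: choice of the vectors.** For (12), we use the known square-root factorization of the triangular matrix of ones (see [15], [16]). The $\alpha_i$ are the Taylor coefficients of $(1-z)^{-1/2}$, so $\sum_{i=0}^k\alpha_i\alpha_{k-i}=1$ for all $k\ge0$. Put $\alpha_i=0$ for $i<0$, and take
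$$\phi_t=L_{p-1}^{1/2}\,(\alpha_{i-t})_{i=1}^p,\qquad \psi_l=L_{p-1}^{-1/2}\,(\alpha_{l-i})_{i=1}^p .$$
Then (18) holds and $\|\phi_t\|_2\le L_{p-1}$. With all $w_t=1$, (20) gives (12).

For $p=3$, let $\omega=\sqrt{0.83}$ and take
$$\psi_1=(1,0,0),\qquad\psi_2=(0.28,\,0.96,\,0),\qquad\psi_3=(0.16,\,0.38,\,\omega),$$
$$\phi_1=\Big(1,\frac34,\frac{0.555}{\omega}\Big),\qquad\phi_2=\Big(0,\frac{25}{24},\frac{29}{48\,\omega}\Big),\qquad\phi_3=\Big(0,0,\frac1\omega\Big).$$
These vectors satisfy (18) exactly. The squared norms of $\phi_1,\phi_2,\phi_3$ are less than $1.9337$, $1.5249$ and $1.2049$. With $w=(5,6,7)$, we get
$$\sum_tw_t=18,\qquad\|w\|_2^2=110,\qquad\sum_tw_t^2\|\phi_t\|_2^2<162.28<12.739^2 .$$
So (20) gives (13). ∎

## VI. Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* A related comparison of isometry constants of different orders appears in [17]. Write $\delta=\delta_{K+1}$ and $Q(h)=\|Ah\|_2^2-\|h\|_2^2$. Let $h$ be supported in a set $U$ of $K+q+1$ blocks, and let $h_S$ agree with $h$ on $S$ and vanish elsewhere. Put $D=\sum_{i\in U}Q(h_{\{i\}})$, so that $|D|\le\delta\|h\|_2^2$.

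For a uniformly random subset $S\subseteq U$ of size $K+1$,
$$\mathbb E\,Q(h_S)=\frac{K+1}{K+q+1}\Big(D+\frac K{K+q}\big(Q(h)-D\big)\Big),\qquad \mathbb E\|h_S\|_2^2=\frac{K+1}{K+q+1}\|h\|_2^2 .$$
Since $|Q(h_S)|\le\delta\|h_S\|_2^2$, it follows that $|KQ(h)+qD|\le(K+q)\delta\|h\|_2^2$. Hence $K|Q(h)|\le(K+2q)\delta\|h\|_2^2$. ∎

*Proof of Lemma 2.* Let $j$ be the selected index and $\Lambda$ the set selected before it. Put $R=T\setminus\Lambda$ and $C=P_\Lambda^\perp A[R\cup\{j\}]$.

We use [5, Lemma 3]: if $V$ and $W$ are disjoint and $\delta_{|V\cup W|}\le\theta<1$, then the singular values of $P_V^\perp A[W]$ lie in $[\sqrt{1-\theta},\sqrt{1+\theta}]$. As $|\Lambda\cup R\cup\{j\}|\le K+p$, this gives $\|C'C-I\|\le\theta$ and $\|C\|\le b$.

Let $h=x[R\cup\{j\}]$, so that $h[j]=0$, and put $\tau=\|h\|_2/\sqrt s\ge\mu$. The residual is $r=Ch+P_\Lambda^\perp e$, and therefore
$$A'[R\cup\{j\}]\,r=h+z,\qquad z=(C'C-I)h+C'e,\qquad\|z\|_2\le\theta\sqrt s\,\tau+b\varepsilon .$$
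By the selection rule,
$$\|z[j]\|_2=c\ge\frac{\|h[R]+z[R]\|_2}{\sqrt s}\ge\tau-\frac{\|z[R]\|_2}{\sqrt s}. \tag{21}$$
Thus $c\ge(1-\theta)\tau-b\varepsilon/\sqrt s$, which implies (10). By (21) and the Cauchy–Schwarz inequality,
$$\tau\le\|z[j]\|_2+\frac{\|z[R]\|_2}{\sqrt s}\le\sqrt{1+\frac1s}\,\big(\theta\sqrt s\,\tau+b\varepsilon\big).$$
Dividing by $\tau\ge\mu$ gives (11). ∎

## References

[1] E. J. Candès and T. Tao, "Decoding by linear programming," *IEEE Trans. Inf. Theory*, 2005.

[2] D. L. Donoho, "Compressed sensing," *IEEE Trans. Inf. Theory*, 2006.

[3] Y. C. Eldar, P. Kuppinger, and H. Bölcskei, "Block-sparse signals: Uncertainty relations and efficient recovery," *IEEE Trans. Signal Process.*, 2010.

[4] Y. C. Eldar and M. Mishali, "Robust recovery of signals from a structured union of subspaces," *IEEE Trans. Inf. Theory*, 2009.

[5] J. Wen, Z. Zhou, Z. Liu, M.-J. Lai, and X. Tang, "Sharp sufficient conditions for stable recovery of block sparse signals by block orthogonal matching pursuit," arXiv:1605.02894.

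[6] J. Wen, Z. Zhou, J. Wang, X. Tang, and Q. Mo, "A sharp condition for exact support recovery with orthogonal matching pursuit," *IEEE Trans. Signal Process.*, 2017.

[7] H. Li and J. Wen, "A new analysis for support recovery with block orthogonal matching pursuit," arXiv:1811.02152.

[8] C. Liu, Y. Fang, and J. Liu, "Some new results about sufficient conditions for exact support recovery of sparse signals via orthogonal matching pursuit," *IEEE Trans. Signal Process.*, 2017.

[9] T. Zhang, "Sparse recovery with orthogonal matching pursuit under RIP," *IEEE Trans. Inf. Theory*, 2011.

[10] J. Wang and B. Shim, "Exact recovery of sparse signals using orthogonal matching pursuit: How many iterations do we need?" *IEEE Trans. Signal Process.*, 2016.

[11] R. Somani, C. Gupta, P. Jain, and P. Netrapalli, "Support recovery for orthogonal matching pursuit: Upper and lower bounds," *NeurIPS*, 2018.

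[12] W. Dai and O. Milenkovic, "Subspace pursuit for compressive sensing signal reconstruction," *IEEE Trans. Inf. Theory*, 2009.

[13] C. Couvreur and Y. Bresler, "On the optimality of the backward greedy algorithm for the subset selection problem," *SIAM J. Matrix Anal. Appl.*, 2000.

[14] S. Ament and C. Gomes, "On the optimality of backward regression: Sparse recovery and subset selection," arXiv:2106.03235.

[15] G. Bennett, "Schur multipliers," *Duke Math. J.*, 1977.

[16] H. Fichtenberger, M. Henzinger, and J. Upadhyay, "Constant matters: Fine-grained error bound on differentially private continual observation," *ICML*, 2023.

[17] T. T. Cai and A. Zhang, "Sharp RIP bound for sparse signal and low-rank matrix recovery," *Appl. Comput. Harmon. Anal.*, 2013.
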